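\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Minimax Differential Network Analysis via Clipped D-Trace Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rewiring of a network between two conditions can be described by the difference of two precision matrices. Yuan, Xi, Chen and Deng estimated this difference with the lasso penalized D-trace loss, under an irrepresentability condition and tail bounds on the individual variables. With $p$ variables and $s$ changed entries, their theory needs of order $s^4\log p$ observations for sub-Gaussian variables, and a power of $p$ for variables with $4m$ moments. We determine the minimax rate under the same assumptions. A one-pass algorithm based on the D-trace gradient selects no false edge, with high probability and at every sample size. It recovers signals of fixed strength from order $s\log s\log p$ and $s^{2m/(2m-1)}\log p$ observations in the two cases, and no method can do with fewer. More precisely, if the divergence between the two covariance matrices is at most $B$, where $1\le B\le s$, the optimal entrywise error from $n$ observations per group has order $\min\{1,(Bh_*\log p/n)^{1/2}\}$. Here $h_*=1+\log\min(s,n/\log p)$ in the first case and $h_*=\min\{s^{1/(2m-1)},(n/\log p)^{1/(2m)}\}$ in the second. We also show that, for sub-Gaussian variables, the original estimator attains the optimal worst-case rate once $n$ is of order $s^2\log p$.
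\end{abstract}

\section{Introduction}

Interactions among genes differ between tissues, treatments and disease states, and the changes are often of more interest than either network. Suppose that $X_1,\ldots,X_{n_X}$ and $Y_1,\ldots,Y_{n_Y}$ are independent samples from two mean-zero distributions on $\mathbb R^p$, with positive definite covariance matrices $\Sigma_X$ and $\Sigma_Y$. Put $n=\min(n_X,n_Y)$. The differential network is $\Delta^*=\Sigma_Y^{-1}-\Sigma_X^{-1}$. It has at most $s$ nonzero entries, while both precision matrices may be dense.

\citet{ZCL} estimated $\Delta^*$ directly by constrained $l_1$-minimization. \citet{YXCD} extended the D-trace loss of \citet{ZZ} to this problem, and obtained a faster method that works under a weaker incoherence condition. Their theory constrains only the tails of the individual variables, and makes no assumption of joint normality or of bounded eigenvalues. Its dependence on $s$ is, however, severe. For sub-Gaussian variables, their Theorem 1 requires $n\gtrsim s^4\log p$ and bounds the entrywise error by a multiple of $s^3(\log p/n)^{1/2}$; a closer reading of the proof gives $s^2$ in place of $s^3$. For polynomial tails, their Theorem 3 has a power of $p$ in place of $\log p$.

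Sharper bounds are known under further assumptions. For Gaussian data, \citet{JWL} gave an entrywise bound in terms of the maximum degree of $\Delta^*$ and the absolute row sums of the covariance matrices. \citet{CZ} obtained the Frobenius rate $(s\log p/n)^{1/2}$ for Gaussian data when the eigenvalues and $\|\Delta^*\|_F$ are bounded, and \citet{XG} treated semiparametric elliptical models. \citet{ZMK} allowed coordinatewise sub-Gaussian data with precision matrices of bounded spectral norm. Their Frobenius bound for the D-trace estimator needs $n\gg s^2\log p$ and grows linearly with a bound on $\|\Delta^*\|_1$. Robust covariance estimators \citep{ABFL} remove polynomial dependence on $p$ from plug-in arguments, but leave the dependence on $s$ unchanged. None of these results identifies what is achievable under the assumptions of \citet{YXCD}.

In this paper we answer that question with matching upper and lower bounds. We keep the D-trace loss and the irrepresentability condition, but use the data in small batches, each of which supplies one clipped gradient. The resulting guarantee has no sample size condition. In the worst case the entrywise error has order
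\[
\Bigl(\frac{s\log s\,\log p}{n}\Bigr)^{1/2}\quad\text{for sub-Gaussian tails},\qquad
\Bigl(\frac{s^{2m/(2m-1)}\log p}{n}\Bigr)^{1/2}\quad\text{for $4m$ moments},
\]
and neither the exponent of $s$ nor the logarithms can be improved. The full rate separates two effects. One factor of $s$ stands for a divergence between $\Sigma_X$ and $\Sigma_Y$. Sparsity itself enters only through the tails, and stops mattering beyond a threshold. In particular, when the divergence is bounded, entrywise consistency requires only $n/\log p\to\infty$, however many edges change.

Section 2 describes the loss function and the algorithm. Section 3 gives the convergence rates, a sharper theorem for the original estimator, and the lower bounds. Section 4 discusses what remains open. All proofs are in the Appendix.

\section{Methods}

\subsection{The D-trace Loss Function}

For a matrix or vector $A$, let $\|A\|_1$, $\|A\|_F$ and $\|A\|_\infty$ be the entrywise $l_1$, $l_2$ and $l_\infty$ norms. Let $\|A\|_{1,\infty}$ be the largest absolute row sum, and $\langle A,A'\rangle=\tr(A^TA')$. The loss of \citet{YXCD} is
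\[
L_D(\Delta,\Sigma_X,\Sigma_Y)=\tfrac12\langle\Delta,\Gamma\Delta\rangle-\langle\Delta,\Sigma_X-\Sigma_Y\rangle,
\qquad \Gamma\Delta=\tfrac12(\Sigma_X\Delta\Sigma_Y+\Sigma_Y\Delta\Sigma_X).
\]
We identify the operator $\Gamma$ with the positive definite matrix $(\Sigma_X\otimes\Sigma_Y+\Sigma_Y\otimes\Sigma_X)/2$, and write $\|V\|_\Gamma^2=\langle V,\Gamma V\rangle$. Since $\Gamma\Delta^*=\Sigma_X-\Sigma_Y$, the gradient of the loss is $\Gamma(\Delta-\Delta^*)$. With $\hat\Sigma_X=n_X^{-1}\sum_iX_iX_i^T$ and $\hat\Sigma_Y$ defined likewise, their estimator $\hat\Delta$ minimizes
\begin{equation}\label{lasso}
L_D(\Delta,\hat\Sigma_X,\hat\Sigma_Y)+\lambda\|\Delta\|_1.
\end{equation}

The usual analysis of (\ref{lasso}) inverts an $s\times s$ block of the sample Hessian, which costs powers of $s$. We avoid the inversion by using the linearity of the gradient. Suppose that the gradients at $\Delta_1,\ldots,\Delta_N$ are each estimated from fresh data. Their average then estimates $\Gamma(\bar\Delta-\Delta^*)$, where $\bar\Delta$ is the average of the $\Delta_t$ and $\Gamma$ is the population Hessian. It is therefore enough to choose sparse $\Delta_t$ that keep the sum of the observed gradients small. The individual $\Delta_t$ need not be accurate.

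\subsection{Algorithm}

Let $\psi(x)=\max\{-1,\min(x,1)\}$, applied entrywise to matrices. For a threshold $\tau>0$, define
\[
f(u)=\exp\{(|u|-\tau)_+\}-(|u|-\tau)_+,\qquad \Phi(U)=\sum_{j,k}f(U_{jk}).
\]
The derivative $f'(u)=\sgn(u)[\exp\{(|u|-\tau)_+\}-1]$ vanishes for $|u|\le\tau$. This soft thresholding takes the place of the lasso penalty.

\begin{algo}\label{alg}
The inputs are a batch size $h$, a step size $\gamma$ and the threshold $\tau$. Form $N=\lfloor n/h\rfloor$ disjoint batches of size $h$ from each sample. Let $\hat\Sigma_{X,t}$ and $\hat\Sigma_{Y,t}$ be the averages of $X_iX_i^T$ and $Y_iY_i^T$ over the $t$th batches. Starting from $U_0=0$, compute for $t=1,\ldots,N$:
\begin{itemize}
\item[(a)] $\Delta_t=\nabla\Phi(U_{t-1})/\{200\gamma\,\Phi(U_{t-1})\}$;
\item[(b)] $G_t=(\hat\Sigma_{X,t}\Delta_t\hat\Sigma_{Y,t}+\hat\Sigma_{Y,t}\Delta_t\hat\Sigma_{X,t})/2-\hat\Sigma_{X,t}+\hat\Sigma_{Y,t}$;
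\item[(c)] $U_t=U_{t-1}-\psi(\gamma G_t)$.
\end{itemize}
Output $\bar\Delta=N^{-1}\sum_{t=1}^N\Delta_t$. If $N=0$, output $\bar\Delta=0$.
\end{algo}

All these matrices are symmetric. Computed from the data matrices, step (b) takes $O(hp^2)$ operations. The total cost is thus $O(np^2)$, the same as that of forming a sample covariance matrix.

The ingredients have a long history. Thresholding a sum of gradients is the idea of regularized dual averaging \citep{Xiao}, the exponential map comes from \citet{KW}, and averaging from \citet{PJ}. We analyse the clipping in the manner of \citet{Catoni}. \citet{JKT} exploited gradient variances that depend on the iterate, and \citet{AJT} studied small average gradients as a goal of online learning. The closest procedure is that of \citet{SWL} for linear regression, which excludes false positives under bounded gradients and a strengthened irrepresentability condition. Our induction on the support resembles the argument of \citet{Osher} for Bregman iterations. What is specific to our analysis is a single supermartingale that controls both the overshoot of $U_t$ beyond $\tau$ and the accumulated variance of the gradients. This is why no sample size condition is needed.

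\section{Theoretical Properties}

\subsection{The Irrepresentability Condition}

As in \citet{YXCD}, all variances are at most a constant $M$. We divide the data by $M^{1/2}$, so that $M=1$. Let $S$ be the support of $\Delta^*$. We assume that, for some $s\ge1$, $\kappa\ge1$ and $0<\alpha\le1$,
\begin{equation}\label{irr}
\max(\|\Sigma_X\|_\infty,\|\Sigma_Y\|_\infty)\le1,\quad |S|\le s,\quad
\|\Gamma_{S,S}^{-1}\|_{1,\infty}\le\kappa,\quad
\|\Gamma_{S^c,S}\Gamma_{S,S}^{-1}\|_{1,\infty}\le1-\alpha .
\end{equation}
The last inequality is their irrepresentability condition, and $\kappa$ corresponds to their $M^2\kappa_\Gamma$. To return to the original units, divide our error bounds by $M$. For every $V$ supported on $S$, (\ref{irr}) gives
\begin{equation}\label{conseq}
\|V\|_\infty\le\kappa\|(\Gamma V)_S\|_\infty,\quad
\|(\Gamma V)_{S^c}\|_\infty\le(1-\alpha)\|(\Gamma V)_S\|_\infty,\quad
\|V\|_1^2\le s\|V\|_F^2\le s\kappa\|V\|_\Gamma^2 .
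\end{equation}
The final step holds because the spectral norm of a symmetric matrix is at most its largest absolute row sum.

Our rates involve the divergence
\[
J=\|\Delta^*\|_\Gamma^2=\langle\Delta^*,\Sigma_X-\Sigma_Y\rangle=\tr(\Sigma_Y^{-1}\Sigma_X)+\tr(\Sigma_X^{-1}\Sigma_Y)-2p .
\]
It is twice the sum of the two Kullback--Leibler divergences between $N(0,\Sigma_X)$ and $N(0,\Sigma_Y)$. By (\ref{conseq}),
\begin{equation}\label{Jbound}
\|\Delta^*\|_\infty\le2\kappa,\qquad \|\Delta^*\|_F^2\le\kappa J,\qquad J\le2\|\Delta^*\|_1\le4s\kappa .
\end{equation}
Let $B$ be any number with $B\ge\max(1,J)$. This is not an additional assumption, since $B=4s\kappa$ is always allowed.

\subsection{Convergence Rates}

We use the tail conditions of \citet{RWRY}, on which \citet{YXCD} also rely. Let $Z$ range over the coordinates of $X_1$ and $Y_1$, each standardized to unit variance. The data are \emph{sub-Gaussian} with parameter $\sigma$ if $E\exp(tZ)\le\exp(\sigma^2t^2/2)$ for all real $t$. They have \emph{polynomial tails} with parameters $(m,K)$, where $m\ge1$, if $E|Z|^{4m}\le K$. Necessarily $\sigma\ge1$ and $K\ge1$.

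Fix $\eta>2$, and put $\ell=\eta\log p+\log4$ and $n_\ell=\max(1,n/\ell)$. We run Algorithm \ref{alg} with
\begin{equation}\label{tuning}
\tau=7\ell/\alpha,\qquad \gamma=\{\ell/(200BN)\}^{1/2},
\end{equation}
and define
\[
\epsilon_n(h)=\frac{220\kappa}{\alpha}\Bigl(\frac{hB\ell}{n}\Bigr)^{1/2}.
\]
The tails affect only the choice of the batch size.

\begin{theorem}\label{thm1}
Assume (\ref{irr}), and let the data be sub-Gaussian with parameter $\sigma$. Take
\[
d=\min(s\kappa,n_\ell),\qquad h=\lceil8\sigma^2\log(5\sigma^2d)\rceil .
\]
For every $n\ge1$, with probability at least $1-p^{2-\eta}$,
\begin{equation}\label{main}
\bar\Delta_{S^c}=0,\qquad \|\bar\Delta-\Delta^*\|_\infty\le\epsilon_n(h),\qquad \|\bar\Delta-\Delta^*\|_F\le s^{1/2}\epsilon_n(h).
\end{equation}
On the same event, $\sgn(\bar\Delta)=\sgn(\Delta^*)$ if $\min_{(j,k)\in S}|\Delta^*_{jk}|>\epsilon_n(h)$.
\end{theorem}

\begin{theorem}\label{thm2}
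Assume (\ref{irr}), and let the data have polynomial tails with parameters $(m,K)$. For every $n\ge1$, all conclusions of Theorem \ref{thm1} hold with
\[
d=\min\{s\kappa,n_\ell^{1-1/(2m)}\},\qquad h=\lceil(Kd)^{1/(2m-1)}\rceil .
\]
\end{theorem}

Table \ref{tab} compares these results with Theorems 1--4 of \citet{YXCD} in the least favourable case $B=4s\kappa$. The gain is larger when $J$ is small. If $\|\Delta^*\|_1$ is bounded, as \citet{ZCL} assumed, then so is $J$. The errors are then at most of order $\{\ell\log(en_\ell)/n\}^{1/2}$ and $(\ell/n)^{1/2-1/(4m)}$ for $n\ge\ell$, whatever the value of $s$. For jointly Gaussian data the proof allows $h=3$, so that $s$ does not appear in the entrywise bound except through $B$.

\begin{table}[ht]
\centering
\caption{Orders of magnitude for $s\ge2$, with $\kappa$, $\alpha$, $\eta$ and the tail parameters fixed.}\label{tab}
\medskip
\begin{tabular}{llll}
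Tails & Result & Required $n$ & Entrywise error\\[3pt]
Sub-Gaussian & \citet{YXCD} & $s^4\log p$ & $s^3(\log p/n)^{1/2}$\\
 & Theorem \ref{thm3}, same estimator & $s^2\log p$ & $(s\log s\log p/n)^{1/2}$\\
 & Theorem \ref{thm1} & none & $(s\log s\log p/n)^{1/2}$\\[3pt]
Polynomial & \citet{YXCD} & $s^4p^{\eta/m}$ & $s^3(p^{\eta/m}/n)^{1/2}$\\
 & Theorem \ref{thm2} & none & $s^{m/(2m-1)}(\log p/n)^{1/2}$
\end{tabular}
\end{table}

The variance bound behind Theorem \ref{thm1} also sharpens the theory of the original estimator.

\begin{theorem}\label{thm3}
Assume (\ref{irr}), and let the data be sub-Gaussian with parameter $\sigma$. Let $1+2\|\Delta^*\|_1\le L\le5s\kappa$; the value $L=5s\kappa$ is always allowed. Put
\[
\lambda=\frac{60}{\alpha}\Bigl\{\frac{8\sigma^2L\log(5\sigma^2L)\,\ell}{n}\Bigr\}^{1/2}.
\]
There is a constant $C_0$, depending only on $\sigma$, such that the following holds if $n\ge C_0(s\kappa/\alpha)^2\ell$. With probability at least $1-2p^{2-\eta}$, (\ref{lasso}) has a unique minimizer $\hat\Delta$, and
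\[
\hat\Delta_{S^c}=0,\qquad\|\hat\Delta-\Delta^*\|_\infty\le2\kappa\lambda,\qquad\|\hat\Delta-\Delta^*\|_F\le2s^{1/2}\kappa\lambda .
\]
\end{theorem}

\subsection{Lower Bounds}

Let $\mathcal P$ be the class of pairs of distributions that satisfy (\ref{irr}), $J\le B$, and a given one of the two tail conditions. Put $\nu=n/\log p$, and define
\[
\begin{array}{lll}
H(x)=\log(ex), & h_*=\min\{H(s),\log(e\nu)\} & \text{for sub-Gaussian tails},\\[2pt]
H(x)=x^{1/(2m-1)}, & h_*=\min\{H(s),\nu^{1/(2m)}\} & \text{for polynomial tails}.
\end{array}
\]
Finally, let $\epsilon_*=\min\{1,(Bh_*\log p/n)^{1/2}\}$.

\begin{theorem}\label{thm4}
There are absolute constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $5\le s<p$, $1\le B\le s$ and $n_X=n_Y=n\ge\log p$. Let $\kappa\ge54$ and $0<\alpha\le1$, and let $\sigma\ge7$ or $K\ge4^{4m}$ according to the tail condition. Then every estimator $\tilde\Delta$ satisfies
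\begin{gather}
\sup_{\mathcal P}\pr\bigl(\|\tilde\Delta-\Delta^*\|_\infty\ge c\epsilon_*\bigr)\ge\tfrac12,\label{low1}\\
\sup_{\mathcal P}\pr\Bigl[\|\tilde\Delta-\Delta^*\|_F^2\ge cB\min\Bigl\{1,\frac{sH(s)\log(ep/s)}{n}\Bigr\}\Bigr]\ge\tfrac12.\label{low2}
\end{gather}
Moreover, every estimator of $S$ is wrong with probability at least $1/2$ at some member of $\mathcal P$ with $\min_{(j,k)\in S}|\Delta^*_{jk}|\ge c\epsilon_*$.
\end{theorem}

Fix $\kappa$, $\alpha$, $\eta$ and the tail parameters. The batch sizes in Theorems \ref{thm1} and \ref{thm2} are $O(h_*)$, and (\ref{Jbound}) bounds the error of the zero estimator. Hence $\epsilon_*$ is the minimax entrywise rate throughout the range of Theorem \ref{thm4}. When it is small, it is also the order of the weakest signal that permits support recovery. In the same way, (\ref{low2}) is sharp whenever $s\le p^{a}$ for a fixed $a<1$. The case $B=s$ gives the minimax rate $\min[1,\{sH(s)\log p/n\}^{1/2}]$ over the class of \citet{YXCD}, in which $J$ is unrestricted.

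The distributions used in the proof have $\Gamma_{S^c,S}=0$, and their covariance matrices are well conditioned when $B$ is bounded. The factor $h_*$ is therefore not caused by weak irrepresentability or poor conditioning. It comes from rare shocks that affect many variables at once and have the same law in both groups.

\section{Discussion}

Under coordinatewise tail conditions, the entrywise difficulty of differential network estimation is the product of a divergence and a tail factor. Heavy tails change the exponent of $s$, but the dependence on $p$ stays logarithmic. Unknown means can be removed by using $(X_{2i}-X_{2i-1})/\surd2$, and likewise for $Y$. This halves the sample sizes, preserves $\sigma$, and multiplies $K$ by at most $4^m$.

Several questions remain. Our optimality statements concern $n$, $p$, $s$ and $B$ with equal sample sizes, and we do not claim that the dependence on $\kappa$ and $\alpha$ is sharp. We do not know the smallest sample size at which Theorem \ref{thm3} holds. Like the theoretical penalty of \citet{YXCD}, our tuning uses bounds on population quantities. The numerical constants have not been optimized, and we have not studied data-driven tuning or empirical performance.

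\section*{Appendix: Technical proofs}

\subsection*{Tail Conditions}

The tails enter the proofs of Theorems \ref{thm1} and \ref{thm2} through a single inequality. For $Z\in\{X_1,Y_1\}$, with coordinates $Z_j$ and covariance matrix $\Sigma$, it reads
\begin{equation}\label{A1}
E\{Z_j^2(v^TZ)^2\}\le h\bigl(v^T\Sigma v+2\|v\|_1^2/d\bigr)\qquad(j=1,\ldots,p;\ v\in\mathbb R^p).
\end{equation}
Gaussian vectors with variances at most one satisfy it with $h=3$ and any $d$.

\begin{lemma}\label{lem1}
Let $d\ge1$, and let all variances be at most one. Then (\ref{A1}) holds for sub-Gaussian data if $h\ge8\sigma^2\log(5\sigma^2d)$, and for polynomial tails if $h\ge(Kd)^{1/(2m-1)}$.
\end{lemma}

\begin{proof}
We first show that $E\{Z_j^4I(Z_j^2>h)\}\le h/d$. The tail conditions apply to the unstandardized $Z_j$, because its variance is at most one. For polynomial tails the expectation is at most $Kh^{2-2m}\le h/d$. For sub-Gaussian tails, integrating the defining inequality over $t\sim N\{0,1/(2\sigma^2)\}$ gives $E\exp\{Z_j^2/(4\sigma^2)\}\le\surd2$. Also $z^4\le35\sigma^4\exp\{z^2/(8\sigma^2)\}$ for all $z$. The expectation is therefore at most
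\[
50\sigma^4\exp\{-h/(8\sigma^2)\}\le10\sigma^2/d\le h/d.
\]

By considering which of $Z_j^2$ and $Z_k^2$ is larger, we see that
\[
Z_j^2Z_k^2I(Z_j^2>h)\le Z_j^4I(Z_j^2>h)+Z_k^4I(Z_k^2>h).
\]
Since $(v^TZ)^2\le\|v\|_1\sum_k|v_k|Z_k^2$, the event $Z_j^2>h$ contributes at most $2h\|v\|_1^2/d$ to the left side of (\ref{A1}). Its complement contributes at most $hv^T\Sigma v$.
\end{proof}

The next lemma shows that batches of size $h$ absorb the factor $h$ in (\ref{A1}).

\begin{lemma}\label{lem2}
Assume (\ref{A1}) with $d\ge1$ and an integer $h$, and let all variances be at most one. Let $G$ be the matrix in step (b) of Algorithm \ref{alg}, computed at a fixed symmetric matrix $V$. Then $EG=\Gamma(V-\Delta^*)$ and
\[
\max_{j,k}EG_{jk}^2\le8\|V\|_\Gamma^2+24\|V\|_1^2/d+32 .
\]
\end{lemma}

\begin{proof}
Write $A_X$ and $A_Y$ for the two batch covariance matrices. They are independent and unbiased, which gives the formula for $EG$. Let $(A,\Sigma)$ be $(A_X,\Sigma_X)$ or $(A_Y,\Sigma_Y)$, and let $e_j$ be the $j$th coordinate vector. For fixed $v$, the squared mean of $e_j^TAv$ is at most $v^T\Sigma v$. Its variance is at most $h^{-1}$ times the left side of (\ref{A1}). Hence
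\begin{equation}\label{one}
E(e_j^TAv)^2\le2v^T\Sigma v+2\|v\|_1^2/d,\qquad\text{and in particular}\quad EA_{jk}^2\le4 .
\end{equation}

Now take $v=VA_Ye_k$. Minkowski's inequality gives $E\|v\|_1^2\le4\|V\|_1^2$. Let $X'$ be an independent copy of $X_1$. Applying (\ref{one}) to $A_Y$, conditionally on $X'$, we get
\[
E(v^T\Sigma_Xv)=E(e_k^TA_YVX')^2\le2E(X'^TV\Sigma_YVX')+\frac{2E\|VX'\|_1^2}{d}\le2\|V\|_\Gamma^2+\frac{2\|V\|_1^2}{d} .
\]
Applying (\ref{one}) to $A_X$, conditionally on $A_Y$, then yields
\[
E(A_XVA_Y)_{jk}^2\le4\|V\|_\Gamma^2+12\|V\|_1^2/d.
\]
The same bound holds for the entries of the symmetric part of $A_XVA_Y$. Finally, $E(A_X-A_Y)_{jk}^2\le16$ and $(x+y)^2\le2x^2+2y^2$.
\end{proof}

\begin{lemma}\label{lem3}
Let $w(u)=\exp\{(|u|-\tau)_+\}$. For all real $u$ and $x$, we have $f(u)\ge1$, $|f'(u)|\le w(u)\le2f(u)$, and
\[
\exp\{\psi(x)\}\le1+x+x^2,\qquad f\{u-\psi(x)\}\le f(u)-f'(u)x+2f(u)x^2 .
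\]
\end{lemma}

\begin{proof}
The first claims follow from $e^y\ge1+y$ and $e^y\ge2y$. The bound on $\exp\{\psi(x)\}$ is standard for $|x|\le1$. Its right side exceeds $3$ for $x>1$ and exceeds $1$ for $x<-1$, which covers the other cases.

The function $f'$ is locally Lipschitz, with $f''\le w$ almost everywhere, and $w(u+z)\le e^{|z|}w(u)$. With $a=\psi(x)$, Taylor's formula gives
\[
f(u-a)\le f(u)-f'(u)a+a^2w(u)\int_0^1(1-z)e^z\,dz .
\]
The integral equals $e-2<3/4$. Also $a^2\le x^2$ and $|x-a|=(|x|-1)_+\le x^2/4$. The right side is therefore at most $f(u)-f'(u)x+w(u)x^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm1} and Theorem \ref{thm2}}

\begin{proof}
In both theorems $d\ge1$, and (\ref{A1}) holds by Lemma \ref{lem1}. Moreover,
\begin{equation}\label{dcases}
d=s\kappa\qquad\text{or}\qquad d\ge n/(h\ell)\ge N/\ell .
\end{equation}
For Theorem \ref{thm2}, this is because $d=n_\ell^{1-1/(2m)}$ implies $h\ge n_\ell^{1/(2m)}$. If $N=0$, then $\epsilon_n(h)>2\kappa$ and the claims follow from (\ref{Jbound}). We therefore assume $N\ge1$, so that $N\ge n/(2h)$.

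(a) \emph{Conditional moments.} Let $\mathcal F_t$ be generated by the first $t$ pairs of batches, so that $\Delta_t$ is $\mathcal F_{t-1}$-measurable. By Lemma \ref{lem3}, $\|\nabla\Phi\|_1\le2\Phi$, and so (\ref{tuning}) gives
\begin{equation}\label{l1}
\|\Delta_t\|_1^2\le(100\gamma)^{-2}=BN/(50\ell).
\end{equation}
Let $T$ be the largest $t\le N$ such that $\Delta_1,\ldots,\Delta_t$ are all supported on $S$. Then $T\ge1$ because $\Delta_1=0$, and $\{T\ge t\}\in\mathcal F_{t-1}$.

On the event $\{T\ge t\}$, the ratio $\|\Delta_t\|_1^2/d$ is at most $\|\Delta_t\|_\Gamma^2$ in the first case of (\ref{dcases}), by (\ref{conseq}). It is at most $B/50$ in the second case, by (\ref{l1}). Lemma \ref{lem2} shows that, on this event,
\begin{equation}\label{cond}
E(G_t\mid\mathcal F_{t-1})=\Gamma(\Delta_t-\Delta^*),\qquad
E(G_{t,jk}^2\mid\mathcal F_{t-1})\le v_t,\qquad v_t=32\|\Delta_t\|_\Gamma^2+33B .
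\end{equation}
Define
\[
Q_t=\gamma^2\sum_{i\le t}v_i,\qquad D_t=\sum_{i\le t}(\Delta_i-\Delta^*),\qquad R_t=\sum_{i\le t}\psi(\gamma G_i)-\gamma\Gamma D_t .
\]
Then $Q_t$ and $D_t$ are $\mathcal F_{t-1}$-measurable, and
\begin{equation}\label{ident}
U_t=-\gamma\Gamma D_t-R_t .
\end{equation}

(b) \emph{Supermartingales.} Since $\psi$ is odd, Lemma \ref{lem3} and (\ref{cond}) give, on $\{T\ge t\}$,
\[
E[\exp\{\pm\psi(\gamma G_{t,jk})\}\mid\mathcal F_{t-1}]\le\exp[\pm\gamma\{\Gamma(\Delta_t-\Delta^*)\}_{jk}+\gamma^2v_t].
\]
Thus the $2p^2$ processes $\exp(\pm R_{t,jk}-Q_t)$, stopped at $T$, are supermartingales that start at $1$.

Next, sum the last inequality of Lemma \ref{lem3} over all entries, and use $\nabla\Phi(U_{t-1})=200\gamma\Phi(U_{t-1})\Delta_t$. On $\{T\ge t\}$,
\begin{align*}
\frac{E\{\Phi(U_t)\mid\mathcal F_{t-1}\}}{\Phi(U_{t-1})}
&\le1-200\gamma^2\langle\Delta_t,\Gamma(\Delta_t-\Delta^*)\rangle+2\gamma^2v_t\\
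&\le1-100\gamma^2(\|\Delta_t\|_\Gamma^2-B)+2\gamma^2v_t\\
&\le1-\gamma^2v_t+200\gamma^2B\ \le\ \exp(-\gamma^2v_t+\ell/N).
\end{align*}
The second line uses $2\langle\Delta_t,\Gamma\Delta^*\rangle\le\|\Delta_t\|_\Gamma^2+J$, and the third uses $3v_t\le100(\|\Delta_t\|_\Gamma^2+B)$. Hence $\Phi(U_t)\exp(Q_t-t\ell/N)$, stopped at $T$, is a supermartingale that starts at $p^2$.

By Ville's inequality, a nonnegative supermartingale that starts at $x$ ever exceeds $e^\ell$ with probability at most $xe^{-\ell}$. So, outside an event of probability at most $3p^2e^{-\ell}\le p^{2-\eta}$,
\begin{equation}\label{good}
\log\Phi(U_t)+Q_t\le2\ell,\qquad\|R_t\|_\infty\le\ell+Q_t\qquad(t\le T).
\end{equation}

(c) \emph{Support.} Suppose that (\ref{good}) holds. Since $\Phi\ge1$, we have $Q_T\le2\ell$ and $\|R_T\|_\infty\le3\ell$. Since $w\le2f$,
\[
\|U_T\|_\infty\le\tau+\log\{2\Phi(U_T)\}\le\tau+3\ell-Q_T .
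\]
Together with (\ref{ident}) and (\ref{good}), this gives
\begin{equation}\label{key}
\gamma\|\Gamma D_T\|_\infty\le\tau+4\ell .
\end{equation}
The matrix $D_T$ is supported on $S$. By (\ref{conseq}) and (\ref{ident}),
\[
\|(U_T)_{S^c}\|_\infty\le(1-\alpha)(\tau+4\ell)+3\ell\le\tau-\alpha\tau+7\ell=\tau .
\]
If $T<N$, step (a) of the algorithm would then make $\Delta_{T+1}$ vanish off $S$, contrary to the definition of $T$. Hence $T=N$ and $\bar\Delta_{S^c}=0$.

(d) \emph{Error.} We have $D_N=N(\bar\Delta-\Delta^*)$. By (\ref{conseq}) and (\ref{key}),
\[
\|\bar\Delta-\Delta^*\|_\infty\le\frac{11\kappa\ell}{\alpha\gamma N}=\frac{11\kappa}{\alpha}\Bigl(\frac{200B\ell}{N}\Bigr)^{1/2}\le\epsilon_n(h).
\]
The Frobenius bound and the claim about signs follow because $\bar\Delta-\Delta^*$ is supported on $S$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm3}}

\begin{proof}
Here $C$ denotes constants that depend only on $\sigma$, and $C_0$ is taken large relative to them. Put $h=8\sigma^2\log(5\sigma^2L)$ and $\rho=(hL\ell/n)^{1/2}$, so that $\lambda=60\rho/\alpha$. The sample size condition implies $L^2\ell/n\le25/C_0$.

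Let $E_X=\hat\Sigma_X-\Sigma_X$ and $E_Y=\hat\Sigma_Y-\Sigma_Y$. Products of sub-Gaussian variables are sub-exponential. Bernstein's inequality therefore gives
\[
\max(\|E_X\|_\infty,\|E_Y\|_\infty)\le\delta=C(\ell/n)^{1/2},
\]
except with probability $4p^2e^{-\ell}$. For large $C_0$ we have $\delta\le1$ and $3\delta s\kappa\le\alpha/8$.

(a) \emph{The gradient at $\Delta^*$.} The gradient $\xi$ of the sample loss at $\Delta^*$ is the symmetric part of
\begin{equation}\label{xi}
E_X(\Delta^*\Sigma_Y-I)+(\Sigma_X\Delta^*+I)E_Y+E_X\Delta^*E_Y .
\end{equation}
The entries of the last term are at most $L\delta^2\le\rho$ in absolute value. Entry $(j,k)$ of the first term is an average of $n_X$ independent copies of $\zeta=Z_jv^TZ-E(Z_jv^TZ)$, where $Z=X_1$ and $v=(\Delta^*\Sigma_Y-I)e_k$. We have $\|v\|_1\le L$. Also
\[
e_k^T\Sigma_Y\Delta^*\Sigma_X\Delta^*\Sigma_Ye_k\le(\Sigma_Y)_{kk}\,\tr(\Sigma_Y^{1/2}\Delta^*\Sigma_X\Delta^*\Sigma_Y^{1/2})\le J,
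\]
so that $v^T\Sigma_Xv\le2(J+1)\le2L$ by (\ref{Jbound}). Lemma \ref{lem1} with $d=L$ gives $E\zeta^2\le4hL$. By the triangle inequality, the sub-exponential norm of $\zeta$ is at most $CL$.

Let $u=\{\ell/(n_XhL)\}^{1/2}$. Then $u^2L^3\le25/C_0$, and hence $E(\zeta^4e^{u|\zeta|})\le CL^4$. From $e^x\le1+x+(ex^2+x^4e^{|x|})/2$ we obtain
\[
Ee^{\pm u\zeta}\le1+2eu^2hL+Cu^4L^4\le\exp(6u^2hL).
\]
By Chernoff's bound, the average exceeds $7(hL\ell/n_X)^{1/2}$ in absolute value with probability at most $2e^{-\ell}$. The second term of (\ref{xi}) is handled in the same way, with the samples exchanged. Thus, outside an event of total probability $8p^2e^{-\ell}=2p^{2-\eta}$, we also have $\|\xi\|_\infty\le15\rho=\alpha\lambda/4$.

(b) \emph{The minimizer.} We use the primal-dual witness method \citep{Wainwright}. The sample Hessian $\hat\Gamma$ is positive semidefinite, and $\|\hat\Gamma-\Gamma\|_\infty\le2\delta+\delta^2\le3\delta$. The smallest eigenvalue of $\hat\Gamma_{S,S}$ is thus at least $\kappa^{-1}-3\delta s>0$. So (\ref{lasso}) has a unique minimizer $\check\Delta$ among matrices supported on $S$.

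Put $V=\check\Delta-\Delta^*$ and $R=(\hat\Gamma-\Gamma)V+\xi$. The gradient of the sample loss at $\check\Delta$ is $g=\Gamma V+R$. Optimality gives $\|g_S\|_\infty\le\lambda$ and $\langle g,\check\Delta\rangle=-\lambda\|\check\Delta\|_1$. By (\ref{conseq}), $\|V\|_\infty\le\kappa(\lambda+\|R\|_\infty)$. Therefore
\[
\|R\|_\infty\le3\delta s\|V\|_\infty+\alpha\lambda/4\le\alpha(\lambda+\|R\|_\infty)/8+\alpha\lambda/4,
\]
which yields $\|R\|_\infty\le3\alpha\lambda/7$ and $\|V\|_\infty\le2\kappa\lambda$. Using (\ref{conseq}) again,
\[
\|g_{S^c}\|_\infty\le(1-\alpha)(\lambda+\|R\|_\infty)+\|R\|_\infty\le(1-\alpha/7)\lambda .
\]
By convexity, the value of (\ref{lasso}) at any $\Delta$ exceeds its value at $\check\Delta$ by at least $\langle g,\Delta\rangle+\lambda\|\Delta\|_1\ge\alpha\lambda\|\Delta_{S^c}\|_1/7$. Hence $\check\Delta$ is the unique global minimizer, and the stated bounds follow.
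\end{proof}

\subsection*{Proof of Theorem \ref{thm4}}

\begin{proof}
We use two standard facts. The first is Fano's inequality. If a family of $k_0\ge16$ distributions all have Kullback--Leibler divergence at most $(\log k_0)/4$ from a fixed distribution, then any rule for identifying the true member errs with probability at least $1/2$ at some member. The second is a packing bound \citep[Lemma 4.10]{Massart}. If $p'\ge4r$, there are at least $\exp\{0.2r\log(p'/r)\}$ vectors in $\{0,1\}^{p'}$, each with $r$ ones, whose pairwise Hamming distances exceed $r/2$. We also note that $H(1)=1$ and $H(ax)\le aH(x)$ for $a,x\ge1$.

(a) \emph{Construction.} Label the coordinates $0,1,\ldots,p-1$. Let $r_0=\lfloor s/5\rfloor\ge s/10$. Fix integers $1\le k\le r\le r_0$ and a number $0<\theta<1$. Put $p'=p-r-1$, so that $p'\ge\max(4r,3p/5)$. Let $\mu\in\mathbb R^{p-1}$ be the indicator vector of $\{1,\ldots,r\}$. Let $v\in\mathbb R^{p-1}$ have its first $r$ entries equal to $1$, exactly $k$ of the other $p'$ entries equal to $\theta$, and the rest equal to $0$. The hypotheses will differ only in the positions of these $k$ entries.

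Take the following independent variables. The $\varepsilon_0,\ldots,\varepsilon_{p-1}$ are symmetric signs, and $u_1,\ldots,u_{p-1}$ are signs with $Eu_j=v_j$. The shock $W$ takes each of the values $\pm H(r)^{1/2}$ with probability $\pi/2$ and is zero otherwise, where $\pi=1/\{rH(r)\}$. Define $R_j=\varepsilon_j+Wu_j$ for $j\ge1$, and let the two populations be the laws of
\[
X=(\varepsilon_0,\ R+b\varepsilon_0\mu),\qquad Y=(\varepsilon_0,\ R-b\varepsilon_0\mu),\qquad b=\min\{1,B/(6r)\}^{1/2}.
\]
All variances lie in $[1,3]$; we rescale at the end of step (c).

Each coordinate is symmetric. After standardization it is bounded by $2$ when $W=0$, and by $3H(r)^{1/2}$ otherwise. In the polynomial case, a standardized coordinate $Z$ thus has
\[
E|Z|^{4m}\le2^{4m}+3^{4m}\pi H(r)^{2m}=2^{4m}+3^{4m}\le4^{4m}.
\]
In the sub-Gaussian case, $E\exp(Z^2/9)\le e^{4/9}+\pi er<5$, so $EZ^{2i}\le45^ii!$ for $i\ge1$. Symmetry and $(2i)!\ge2^i(i!)^2$ then give $E\exp(tZ)\le\exp(45t^2/2)$. The tail condition holds in both cases.

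(b) \emph{The differential network.} Since $EW^2=1/r$, the covariance matrix of $R$ is $\Xi=D+vv^T/r$, where $D$ is diagonal with $D_{jj}=1+(1-v_j^2)/r\in[1,2]$. Let $q=r^{-1}\sum_{j>r}v_j^2/D_{jj}\in[0,1]$. The Sherman--Morrison formula gives
\[
\Xi^{-1}=D^{-1}-\frac{D^{-1}vv^TD^{-1}}{r(2+q)},\qquad \beta=\Xi^{-1}\mu=\mu-\frac{D^{-1}v}{2+q}.
\]
Thus $\beta_1=\cdots=\beta_r\in[1/2,2/3]$, and $v_j/6\le|\beta_j|\le v_j/2$ for $j>r$.

The quadratic forms of $\Sigma_X^{-1}$ and $\Sigma_Y^{-1}$ at $(z_0,z)$ are
\[
z_0^2+(z\mp bz_0\mu)^T\Xi^{-1}(z\mp bz_0\mu).
\]
It follows that $\Delta^*_{0j}=\Delta^*_{j0}=2b\beta_j$ for $j\ge1$, and all other entries vanish. So $S$ consists of the pairs $(0,j)$ and $(j,0)$ with $v_j\ne0$, and $|S|\le4r\le s$. Also
\[
J=\langle\Delta^*,\Sigma_X-\Sigma_Y\rangle=8b^2\mu^T\beta\le6b^2r\le B.
\]

(c) \emph{Irrepresentability.} Write $\Sigma_X=P+Q$ and $\Sigma_Y=P-Q$, where
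\[
P=\begin{pmatrix}1&0\\0&\Xi+b^2\mu\mu^T\end{pmatrix},\qquad Q=b\begin{pmatrix}0&\mu^T\\\mu&0\end{pmatrix}.
\]
Then $\Gamma V=PVP-QVQ$. Direct multiplication shows that
\[
\Gamma\begin{pmatrix}0&x^T\\y&0\end{pmatrix}=\begin{pmatrix}0&\tilde x^T\\\tilde y&0\end{pmatrix},\qquad
\tilde x+\tilde y=\Xi(x+y),\quad\tilde x-\tilde y=(\Xi+2b^2\mu\mu^T)(x-y).
\]
If $x$ and $y$ vanish off the support of $v$, then so do $\tilde x$ and $\tilde y$. Hence $\Gamma_{S^c,S}=0$.

Since $\|v\|_1\le2r$, we have $\|\Xi^{-1}\|_{1,\infty}\le2$. A second use of the Sherman--Morrison formula gives
\[
\|(\Xi+2b^2\mu\mu^T)^{-1}\|_{1,\infty}\le2+\frac{\|\beta\|_\infty\|\beta\|_1}{\mu^T\beta}\le2+2\beta_1\le4.
\]
So if $\tilde x$ and $\tilde y$ have entries in $[-1,1]$, then $\|x+y\|_\infty\le4$ and $\|x-y\|_\infty\le8$. This shows that $\|\Gamma_{S,S}^{-1}\|_{1,\infty}\le6$.

Now divide $X$ and $Y$ by $\surd3$. This leaves $J$ and the tail conditions unchanged, divides $\Gamma$ by $9$, and multiplies $\Delta^*$ by $3$. The rescaled pair belongs to $\mathcal P$, and every nonzero entry of its differential network is at least $b\theta$ in absolute value.

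(d) \emph{Information.} Compare each hypothesis with the law obtained by setting $v=\mu$. The signs $u_j$ affect an observation only when $W\ne0$. The divergence of a sign with mean $\theta$ from a symmetric sign is at most their chi-squared divergence, which is $\theta^2$. By the data processing inequality, the divergence for all $2n$ observations is at most
\begin{equation}\label{KL}
2n\pi k\theta^2=2nk\theta^2/\{rH(r)\}.
\end{equation}

(e) \emph{Entrywise error and support.} Take $k=1$, which gives $p'$ hypotheses. Let $r$ be the largest integer in $[1,r_0]$ with $rH(r)\le\nu$, and put $\theta^2=rH(r)/(16\nu)$. Then (\ref{KL}) equals $(\log p)/8\le(\log p')/4$, and Fano's inequality applies when $p\ge p_0$. Different hypotheses have different supports, so their differential networks are at least $b\theta$ apart in $\|\cdot\|_\infty$. It remains to bound
\[
b^2\theta^2=\min(r,B/6)H(r)/(16\nu)
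\]
from below by a constant multiple of $\epsilon_*^2$.

If $r=r_0$, then $r\ge B/10$ and $H(r)\ge H(s)/10\ge h_*/10$, which suffices. If $r<r_0$, maximality gives $4rH(r)>\nu$. For sub-Gaussian tails this implies $\nu<4r^2$, and so $\log(e\nu)\le3H(r)$. For polynomial tails $rH(r)=H(r)^{2m}$, and so $\nu^{1/(2m)}\le2H(r)$. In either case $H(r)\ge h_*/3$, and
\[
b^2\theta^2\ge\tfrac1{16}\min\{1/4,Bh_*/(18\nu)\}.
\]
This proves (\ref{low1}) and the claim about support recovery.

(f) \emph{Frobenius error.} Take $k=r=r_0$, place the $k$ entries according to the packing bound, and put
\[
\theta^2=\tfrac1{40}\min\{1,rH(r)\log(p'/r)/n\}.
\]
Then (\ref{KL}) is at most $r\log(p'/r)/20$. Since $r\log(p'/r)\ge\log p'$, there are at least $16$ hypotheses when $p\ge p_0$, and Fano's inequality applies. Any two of the supports differ in more than $r$ entries. The squared Frobenius distance between the corresponding differential networks is therefore at least $rb^2\theta^2\ge B\theta^2/10$. Finally, $rH(r)\ge sH(s)/100$ and $p'/r\ge3p/s$, which gives (\ref{low2}).
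\end{proof}

\end{document}
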